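# Linear programming under the Haar condition: a strongly polynomial algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear programming problems with constraints $l\le Ax\le u$, where $A$ has full column rank and all its maximal minors are nonnegative in the given order of the rows. We prove that they can be solved in strongly polynomial time, the bounds and the linear objective function being arbitrary. The class includes discrete minimax and $\ell_1$ approximation from any Haar space, in particular by polynomials of any degree at any real abscissae. The result also holds when the constraint matrix is totally nonnegative. We begin with an exchange algorithm that decides feasibility in at most $m(n-m)$ exchanges when $A$ is $n\times m$, its maximal minors are positive and the bounds are finite. We then reduce optimization to feasibility tests on the range of $A$ and on its orthogonal complement. Finally, we give problems in the class on which every polygonal path that follows a wide neighbourhood of the central path, between two specified duality gaps, has $n^{\Omega(\log n)}$ segments.

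## 1. Introduction

Let $A$ be a real $n\times m$ matrix with rows $a_1^T,\ldots,a_n^T$. We study the calculation

$$\text{minimize } c^Tx,\quad x\in\mathcal R^m,\qquad\text{subject to } l\le Ax\le u,\tag{1.1}$$

where components of $l$ may be $-\infty$ and components of $u$ may be $+\infty$. A maximal minor of $A$ is the determinant of $m$ of its rows, taken in increasing order. We call $A$ a *Haar matrix* if all these minors are positive. We call it a *weak Haar matrix* if it has rank $m$ and they are all nonnegative. Haar matrices arise from tabulating polynomials, trigonometric polynomials within one period, or sums of given real exponentials, and weak ones arise from splines (Karlin, 1968). They are the usual setting of linear approximation in one variable.

Powell (1989) uses two examples to examine Karmarkar's (1984) algorithm when there are many constraints. One is a minimax polynomial fit to data. The other is formed from tangents to the unit circle, and he proves that the algorithm can converge to a wrong point when all the tangents are present. He takes this as support for handling linear constraints individually, rather than through a barrier function. Both examples are built from Haar matrices, the rows being $(1,t,t^2,t^3)$ and $(1,\cos\theta,\sin\theta)$. We ask, therefore, what can be gained from an individual treatment of such constraints when the number of variables is large too.

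An algorithm is *strongly polynomial* if it has two properties. Its number of arithmetic operations and comparisons is bounded by a polynomial in the dimensions, for all real data. Further, when the data are rational, every number that occurs has length polynomial in the length of the data. Our main result, Theorem 8, is that problem (1.1) has a strongly polynomial algorithm when $A$ is a weak Haar matrix. There are no conditions on $c$, $l$ or $u$. We know of no earlier result of this kind even for minimax polynomial fitting, when the degree and the abscissae are part of the data.

The work of Tardos's (1986) method is independent of $c$, $l$ and $u$, but it depends on the encoding length of $A$. Vavasis and Ye (1996) and Dadush, Huiberts, Natura and Végh (2024) replace that length by logarithms of condition numbers, which are unbounded for Vandermonde matrices because abscissae may cluster. Megiddo (1984) gives a linear time method for fixed $m$, and the randomized bounds of Kalai (1992) and of Matoušek, Sharir and Welzl (1996) are subexponential in $m$. Allamigeon, Dadush, Loho, Natura and Végh (2025) give an interior point method that is within a polynomial factor of the best polygonal approximation to the central path. Dadush, Koh, Natura, Olver and Végh (2024, 2026) deduce strongly polynomial algorithms from it, first for matrices with two nonzero elements per row or column, and then for classes whose "straight line complexity" is polynomial. We will find that weak Haar matrices are not such a class.

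Several of our ingredients come from earlier work. Exchange methods for minimax fitting are simplex methods (Stiefel, 1960). Our basic algorithm maintains a discrete version of the function of Karlin (1963) that touches an upper and a lower bound alternately, and for $m=2$ it is close to the line fitting method of O'Rourke (1981). Prékopa (1990) studies the bases of moment problems in which the matrix has positive minors even after the costs are appended to it. We use the parametric search of Megiddo (1979), and other debts are noted where they occur.

Section 2 gives the exchange algorithm for feasibility. Section 3 admits zero minors and infinite bounds, and it solves the minimax problem. General objective functions are treated in Section 4, by a reduction that does not depend on the Haar condition. Section 5 presents the example that is hard for path-following methods, and Section 6 discusses the scope of the results.

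## 2. The basic algorithm

In this section $A$ is a Haar matrix, and the bounds are finite with $l\le u$. We seek any $x$ that satisfies

$$l_i\le a_i^Tx\le u_i,\qquad i=1,2,\ldots,n.\tag{2.1}$$

A *reference* is a set $J$ of row indices $j_1<j_2<\cdots<j_m$, and we put $j_0=0$. We use the notation

$$\sigma_r=(-1)^{m-r},\qquad \beta(i,+1)=u_i,\qquad \beta(i,-1)=l_i .$$

The reference defines a point $x^J$ and a direction $d^J$ by the equations

$$a_{j_r}^Tx^J=\beta(j_r,\sigma_r),\qquad r=1,\ldots,m,\tag{2.2}$$

$$a_{j_r}^Td^J=0,\quad r=1,\ldots,m-1,\qquad a_{j_m}^Td^J=-1.\tag{2.3}$$

Thus $x^J$ meets upper and lower bounds alternately, ending with an upper one.

**Lemma 1** (a) If $i_0<i_1<\cdots<i_m$, and if the numbers $(-1)^ra_{i_r}^Tv$, $r=0,\ldots,m$, are all nonnegative or all nonpositive, then $v=0$.

(b) If $0\le r\le m-1$ and $j_r<i<j_{r+1}$, then $\sigma_r\,a_i^Td^J>0$.

**Proof** Cramer's rule gives $\sum_r(-1)^r\Delta_ra_{i_r}=0$, where $\Delta_r>0$ is the minor that omits $i_r$ from the $m+1$ indices. The scalar product of this equation with $v$ shows that every $a_{i_r}^Tv$ is zero, which proves (a).

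In (b), $-a_i^Td^J$ is the determinant of rows $j_1,\ldots,j_{m-1},i$, divided by the minor of $J$. Sorting these rows takes $m-1-r$ interchanges. Hence $a_i^Td^J$ has the sign $(-1)^{m-r}$. □

The algorithm, which we call the *sweep*, introduces the constraints in their given order. It begins with $J=\{1,\ldots,m\}$ and $x=x^J$. At the start of stage $k$, where $k=m+1,\ldots,n$, we have $j_m<k$, and $x=x^J$ satisfies the first $k-1$ constraints.

If $x$ satisfies constraint $k$, the stage is complete. If $a_k^Tx<l_k$, we report that the constraints are inconsistent. Otherwise $a_k^Tx>u_k$. We then replace $j_m$ by $k$, and repeat the following two steps.

1. Move $x$ along $d^J$ as far as is allowed by the first $k-1$ constraints and by the condition $a_k^Tx\ge u_k$. If $a_k^Tx=u_k$ is achieved, the stage is complete.
2. Otherwise let $i<k$ be a constraint that blocks the move, and define $r$ by $j_r<i<j_{r+1}$. If $r=0$, report inconsistency. If $r\ge1$, replace $j_r$ by $i$.

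Every replacement of a reference index is called an exchange.

**Theorem 2** If $A$ is a Haar matrix and the bounds are finite with $l\le u$, then the sweep solves the system (2.1), or correctly reports that it is inconsistent, after at most $m(n-m)$ exchanges. It requires $O(m^2n^2)$ arithmetic operations.

**Proof** The moves preserve the first $k-1$ constraints and the first $m-1$ equations (2.2). A blocking constraint has $a_i^Td^J\ne0$, so $i$ is not in $J$, and $r\le m-1$ because $i<k=j_m$. By Lemma 1(b), the bound that blocks is $\beta(i,\sigma_r)$. Therefore the first $m-1$ equations (2.2) remain true after the exchange of step 2. When a stage is complete the last equation holds too, as required for the next stage. Completion of stage $n$ provides a solution.

Suppose that inconsistency is reported although a feasible point $x'$ exists, and let $v=x-x'$. Whenever $a_i^Tx=\beta(i,\sigma)$, we have $\sigma a_i^Tv\ge0$. If the report is made at the start of stage $k$, then $\sigma_ra_{j_r}^Tv\ge0$ for $r=1,\ldots,m$, and $a_k^Tv<0$. This contradicts Lemma 1(a) on the indices $j_1,\ldots,j_m,k$. If the report is made in step 2, then $\sigma_0a_i^Tv\ge0$, $\sigma_ra_{j_r}^Tv\ge0$ for $1\le r<m$, and $a_{j_m}^Tv>0$. This contradicts Lemma 1(a) on the indices $i,j_1,\ldots,j_m$.

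Each exchange strictly increases one reference index, even if the preceding move has zero length. Since $r\le j_r\le n-m+r$, there are at most $m(n-m)$ exchanges. For each one, $O(mn)$ operations suffice to update the inverse of the matrix of the equations (2.2), to form $Ad^J$, and to find the step-length. □

## 3. Weak Haar matrices and minimax fits

We require three classical facts (Gantmacher and Krein, 2002; Karlin, 1968). The first two are collected by Karp (2017). Zero components are ignored when sign changes are counted.

(F1) The nonzero maximal minors of an $n\times m$ matrix $A$ of rank $m$ have a common sign if and only if every vector $Ax$ has at most $m-1$ sign changes.

(F2) If $A$ is a weak Haar matrix and $m<n$, then reversing the signs of the even numbered components turns the null space of $A^T$ into the range of a weak Haar matrix.

(F3) For $0<q<1$, all minors of the $n\times n$ matrix $G(q)$ with elements $q^{(i-j)^2}$ are positive.

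A common negative sign of the maximal minors is removed by negating one column. We also use the fact that Gaussian elimination is strongly polynomial (Edmonds, 1967).

The way in which the sweep depends on the bounds is important. Consider a class of subspaces $\mathcal W\subset\mathcal R^n$, each specified by a matrix. A *linear test* for the class is a strongly polynomial algorithm that decides whether some $w\in\mathcal W$ satisfies $l\le w\le u$, under the following restriction. It is told which bounds are infinite, but its only access to the finite bounds is to ask for the signs of affine functions of them. It calculates the coefficients of these functions from the matrix and from the previous answers.

**Lemma 3** There are linear tests for the range of $A$ and for the null space of $A^T$, where $A$ is any weak Haar matrix.

**Proof** In view of (F2), it is sufficient to treat the range, the zero subspace being trivial. We first check that $l\le u$. For small $\eta>0$ we form a perturbed system with the matrix $A(\eta)=G(\eta^3)A$. Its bounds are $l_i-\eta$ and $u_i+\eta$, except that infinite bounds become $-1/\eta$ and $1/\eta$. By (F3) and the Cauchy–Binet formula, $A(\eta)$ is a Haar matrix.

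We have $G(\eta^3)=I+O(\eta^3)$. Hence a solution of the original system solves the perturbed one for all small $\eta$. Conversely, if $x(\eta)$ solves the perturbed system, then $Ax(\eta)=O(1/\eta)$, so $A(\eta)x(\eta)-Ax(\eta)=O(\eta^2)$. Thus $x(\eta)$ violates the original constraints by only $O(\eta)$. By Farkas's lemma, the greatest violation of an inconsistent linear system is bounded away from zero. Therefore the two systems are either both consistent or both inconsistent for all sufficiently small $\eta$.

We apply the sweep to the perturbed system, keeping $\eta$ as a symbol. In this paragraph the rows and bounds are the perturbed ones. During step 1 the point has the form $x^J-\tau d^J$, where $\tau$ decreases towards zero. A constraint with $j_r<i<j_{r+1}$ is reached at

$$\tau_i=\frac{a_i^Tx^J-\beta(i,\sigma_r)}{a_i^Td^J}.\tag{3.1}$$

The stage is complete if no $\tau_i$ is positive, and otherwise a greatest $\tau_i$ identifies a blocking constraint. So only $k$ and $J$ need be stored. Every decision is the sign of some $\tau_i$, of a difference $\tau_i-\tau_{i'}$, or of a residual of constraint $k$ at $x^J$.

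We multiply such an expression by $\eta$ and by the positive minors of $A(\eta)$ that occur in its denominator. By Cramer's rule, the result is a polynomial in $\eta$ of degree $O(n^3)$, whose coefficients are affine functions of the original finite bounds. The required minors can be found as polynomials, in strongly polynomial time, by evaluation at integers and interpolation. The sign for small $\eta$ is that of the lowest nonzero coefficient, which is obtained by questions of the permitted kind.

Any finite sequence of these decisions agrees with the sweep for all sufficiently small real $\eta$. Therefore Theorem 2 provides both correctness and the bound on the number of exchanges. □

Part (b) of the next lemma is the parametric search of Megiddo (1979).

**Lemma 4** Given a linear test for $\mathcal W$, the following calculations can be done in strongly polynomial time.

(a) Find $w\in\mathcal W$ with $l\le w\le u$, if one exists.

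(b) Given vectors $p\ge0$ and $q\ge0$, find the infimum $\lambda^*\in[-\infty,+\infty]$ of the values of $\lambda$ such that some $w\in\mathcal W$ satisfies

$$l-\lambda p\le w\le u+\lambda q,\tag{3.2}$$

and find such a $w$ at $\lambda=\lambda^*$ when $\lambda^*$ is finite.

**Proof** For (a), we try to make each finite bound hold as an equation, in turn, keeping the change whenever the system remains consistent. Each of the other bounds is then strict throughout the final feasible set. Hence this set is nonempty, closed and relatively open in the affine space that is defined by $w\in\mathcal W$ and the retained equations. It is therefore the whole of that space, and Gaussian elimination gives a point of it.

In (b), the set of consistent values of $\lambda$ is closed, being a projection of a polyhedron, and it contains every number that exceeds one of its elements. We run the test with $\lambda$ unspecified, maintaining an interval $(\lambda_-,\lambda_+)$ that is initially the real line. Each question concerns an affine function of $\lambda$. If this function changes sign at a point $\mu$ of the interval, we make a separate test at $\lambda=\mu$. We set $\lambda_+=\mu$ if that system is consistent and $\lambda_-=\mu$ otherwise. The question now has one answer throughout the open interval, and the run continues.

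The final verdict is valid throughout the final interval. If it is "inconsistent", then $\lambda^*=\lambda_+$. If it is "consistent", then closedness implies $\lambda_-=-\infty$, so $\lambda^*=-\infty$. Part (a) supplies $w$. □

**Theorem 5** If $A$ is a weak Haar matrix and $f\in\mathcal R^n$, then a vector $x$ that minimizes $\|f-Ax\|_\infty$ can be calculated in strongly polynomial time. If $A$ is a Haar matrix, $O(m^3n^4)$ operations are sufficient.

**Proof** We apply Lemma 4(b), where $l=u=f$ and where $p$ and $q$ are vectors of ones. In the Haar case no perturbation is needed. The sweep asks $O(mn^2)$ questions, and each of them is settled by at most one other sweep. A final sweep at $\lambda^*$ gives $x$. □

## 4. General objective functions

The usual reduction of optimization to feasibility appends $c^T$ to the rows of $A$, which destroys the Haar condition. We give a reduction that keeps the matrix. Until Theorem 8, we assume only that linear tests are available for the range of $A$ and the null space of $A^T$.

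We write the $\nu\le2n$ finite bounds of problem (1.1) as $\hat Ax\ge b$, each row of $\hat A$ being some $\pm a_i^T$. Let $\mathcal W$ be the range of $\hat A$. The feasible slacks and multipliers form the sets

$$\mathcal P=\{y\mid y\ge0,\ y+b\in\mathcal W\},\qquad \mathcal D=\{z\mid z\ge0,\ \hat A^Tz=c\}.\tag{4.1}$$

Both $\mathcal W$ and $\mathcal W^\perp$ have linear tests. Indeed, bounds on $\hat Ax$ confine each $a_i^Tx$ to the intersection of at most two intervals. Moreover $\hat A^Tz=A^Ts$, where $s_i$ is a signed sum of the components of $z$ that belong to row $i$. Hence nonempty intervals for the components of $z$ allow precisely an interval for each $s_i$, whose finite ends are linear in the given bounds.

We can therefore decide whether $\mathcal P$ or $\mathcal D$ is empty, which identifies infeasible and unbounded problems. Otherwise, by duality, we have to find $y\in\mathcal P$ and $z\in\mathcal D$ whose *gap* $y^Tz$ is zero.

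We may assume that both sets contain strictly positive vectors. To see this, we use Lemma 4(b) to maximize each component over $\mathcal P$, which gives the set $E$ of components that vanish throughout $\mathcal P$. Duality for the maximization of $\sum_{j\in E}y_j$ provides a vector $v\ge0$ in $\mathcal W^\perp$ that is positive on $E$ and orthogonal to $\mathcal P$. Hence $v$ is zero outside $E$.

We delete the components in $E$, replacing $\mathcal W$ by its section $\{w\in\mathcal W\mid w_E=0\}$ and $\mathcal W^\perp$ by its projection. These spaces are orthogonal complements, and they inherit linear tests by the use of zero and infinite bounds on $E$ respectively. The new $\mathcal P$ is a copy of the old one. The new $\mathcal D$ is the projection of the old one, because deleted components can be made nonnegative by adding a multiple of $v$. Gaps are unchanged, and Lemma 4(a) recovers the deleted components of a solution. We then repeat this step with the roles of $\mathcal P$ and $\mathcal D$ interchanged. We retain the notation $\nu$ for the number of components, and we assume $\nu\ge1$, since otherwise nothing remains to be done.

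For the analysis we fix a pair $(y^*,z^*)$ whose gap is zero. The orthogonality of $y-y^*$ and $z-z^*$ gives

$$y^Tz=\gamma(y)+\delta(z),\qquad \gamma(y)=y^Tz^*\ge0,\qquad \delta(z)=y^{*T}z\ge0,\tag{4.2}$$

for all $y\in\mathcal P$ and $z\in\mathcal D$. Thus $\gamma$ and $\delta$ are the errors in the two objective functions. They are unknown, but equation (4.2) allows any two values of $\gamma$, or of $\delta$, to be compared. For $g\ge0$ we define

$$Y_j(g)=\max\{y_j\mid y\in\mathcal P,\ \gamma(y)\le g\},\qquad Z_j(g)=\max\{z_j\mid z\in\mathcal D,\ \delta(z)\le g\}.\tag{4.3}$$

These functions form the "max central path" of Allamigeon *et al* (2025). They are concave, nondecreasing and nonnegative. The existence of strictly positive points makes them finite, and positive when $g>0$. The definitions also give

$$z_j^*\le Z_j(g),\qquad y_j^*Z_j(g)\le g,\tag{4.4}$$

and the corresponding inequalities for $Y_j$.

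We can estimate these functions, and we can reduce the gap by a polynomial factor. The second task employs a rounded problem, as in Tardos (1986).

**Lemma 6** Let $y\in\mathcal P$ and $z\in\mathcal D$ have the gap $g>0$. The following can be calculated in strongly polynomial time.

(a) Vectors $\xi$ and $\zeta$ that satisfy

$$Y_j(g)\le\xi_j\le2\nu Y_j(g),\qquad Z_j(g)\le\zeta_j\le2\nu Z_j(g),\qquad j=1,\ldots,\nu.\tag{4.5}$$

(b) Vertices of $\mathcal P$ and $\mathcal D$ whose gap is at most $g/(35\nu^4)$.

**Proof** We describe the work on $\mathcal P$, the work on $\mathcal D$ being symmetric. Let $\xi_j$ be the greatest value of $y'_j$ on the set

$$\mathcal B=\{y'\in\mathcal P\mid z_iy'_i\le2g,\ i=1,\ldots,\nu\}.$$

Lemma 4(b) provides $\xi_j$ and a point that attains it. By equation (4.2), $\mathcal B$ contains every $y'\in\mathcal P$ with $\gamma(y')\le g$, and all its points satisfy $\gamma(y')\le2\nu g$. Concavity gives $Y_j(2\nu g)\le2\nu Y_j(g)$, so (a) is proved.

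Let $\bar y\in\mathcal B$ be the average of the $\nu$ maximizers. Then $\bar y>0$ and $y^*\le\nu\bar y$. Let $X=\mathrm{diag}(\bar y)$, let $e$ be the vector of ones, and let $\Pi$ be the orthogonal projection onto $X^{-1}\mathcal W$. We put

$$h=\Pi Xz/g,\qquad v^*=X^{-1}y^*-e .$$

We have $\Pi v^*=v^*$ and $\|v^*\|_\infty\le\nu$. The components of $Xz/g$ are in $[0,2]$, which implies $\|h\|_\infty\le2\nu$ and $h^Tv^*\ge-2\nu$.

We round the elements of $\Pi$ and $h$ to multiples of $\epsilon=1/(420\nu^7)$, with errors of at most $\epsilon$, obtaining $\Pi'$ and $h'$. Because the elements are bounded, each rounding takes $O(\log\nu)$ comparisons. The problem

$$\text{minimize } h'^Tv\quad\text{subject to}\quad \Pi'v\ge-(1+\nu^2\epsilon)e,\quad \|v\|_\infty\le\nu,\tag{4.6}$$

has rational data whose length is polynomial in $\nu$. Hence Karmarkar's algorithm finds an exact solution $v$ in a number of operations that is polynomial in $\nu$ alone.

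The point $v^*$ is feasible in problem (4.6). Therefore, letting $\kappa=2\nu^2\epsilon$, we have

$$\Pi v\ge-(1+\kappa)e,\qquad h^Tv\le h^Tv^*+\kappa .$$

It follows that $y^+=X\{e+\Pi v/(1+\kappa)\}$ is in $\mathcal P$, and that

$$\frac{\gamma(y^+)}{g}=\frac{z^T(y^+-y^*)}{g}=\frac{h^Tv}{1+\kappa}-h^Tv^*\le\frac{\kappa\,(1-h^Tv^*)}{1+\kappa}\le3\nu\kappa=\frac1{70\nu^4}.\tag{4.7}$$

Finally, we move from $y^+$ to a vertex without increasing $\gamma$. This is the usual process that makes at least one more component zero on each of at most $\nu$ steps. Its directions come from Gaussian elimination on the equations of $\mathcal W$ and the zero components, and its step-lengths solve a triangular system, so it is strongly polynomial. Adding inequality (4.7) to its analogue for $\mathcal D$ proves (b). □

Repeating Lemma 6(b) would give only linear convergence. We add steps that can reduce the gap by arbitrarily large factors. They rest on the remark that, once $Z_j(g)$ is comparable to $z_j^*$, it never decreases much again. We therefore note the components whose estimates have stayed nearly constant, and we make the corresponding slacks small in the minimax sense. Some components will be included wrongly, but we will show that such errors can delay termination only $O(\nu^2)$ times.

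The procedure begins with any vertices $y^{(1)}\in\mathcal P$ and $z^{(1)}\in\mathcal D$, and it stops as soon as it has a pair whose gap is zero. The $k$-th iteration starts from vertices $y^{(k)}$ and $z^{(k)}$ with the gap $g_k>0$.

1. Calculate the estimates $\xi^{(k)}$ and $\zeta^{(k)}$ of Lemma 6(a).
2. For each $\ell=1,\ldots,k$, form the set
$$N(\ell,k)=\{\,j\mid \zeta_j^{(i)}\ge\zeta_j^{(\ell)}/(4\nu^2)\ \text{ for all } \ell\le i\le k\,\},\tag{4.8}$$
and use Lemma 4(b) to solve the problem
$$\text{minimize}\quad\max\{\zeta_j^{(\ell)}y_j\mid j\in N(\ell,k)\},\qquad y\in\mathcal P.\tag{4.9}$$
Any point of $\mathcal P$ is accepted if the set is empty. Among these $k$ solutions and $y^{(k)}$, let $\hat y$ have the least value of $\gamma$.
3. Obtain $\hat z\in\mathcal D$ in the same way, using $\xi$ instead of $\zeta$.
4. Unless $\hat y^T\hat z=0$, apply Lemma 6(b) to $(\hat y,\hat z)$ to obtain $y^{(k+1)}$ and $z^{(k+1)}$.

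**Theorem 7** Suppose that, for a class of matrices $A$, there are linear tests for the range of $A$ and for the null space of $A^T$. Then the procedure stops within $2\nu(\nu+2)+1$ iterations, and problem (1.1) is solved in strongly polynomial time for that class.

**Proof** We count the iterations that end with $g_{k+1}>0$. They satisfy

$$35\nu^4g_{k+1}\le\hat y^T\hat z\le g_k.\tag{4.10}$$

Since the gaps decrease, the sets

$$R_k=\{\,j\mid z_j^*>Z_j(g_k)/(2\nu)\,\}$$

increase with $k$. If $j\in R_\ell$ and $i\ge\ell$, then inequalities (4.4) and (4.5) give

$$\zeta_j^{(i)}\ge z_j^*>Z_j(g_\ell)/(2\nu)\ge\zeta_j^{(\ell)}/(4\nu^2).$$

Therefore $R_\ell\subset N(\ell,k)$ for all $k\ge\ell$.

For each $k$, let $\ell$ be the least index such that $R_\ell=R_k$. We say that iteration $k$ is *quiet for $\mathcal P$* if $R_{k+1}=R_k$ and $N(\ell,k+1)=N(\ell,k)$. The set $R_k$ changes at most $\nu$ times. For each of the at most $\nu+1$ values of $\ell$, the set $N(\ell,k)$ decreases with $k$, so it changes at most $\nu$ times. Hence at most $\nu(\nu+2)$ iterations fail to be quiet for $\mathcal P$.

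Let iteration $k$ be quiet for $\mathcal P$. We write $g=g_{k+1}$ and $N=N(\ell,k)$, and we let $y$ be the calculated solution of problem (4.9) for this $\ell$. Every $j\in N$ is in $N(\ell,k+1)$, so

$$\zeta_j^{(\ell)}y_j^*\le4\nu^2\zeta_j^{(k+1)}y_j^*\le8\nu^3Z_j(g)\,y_j^*\le8\nu^3g .$$

Since $y^*$ is feasible in problem (4.9), the same bound holds for $\zeta_j^{(\ell)}y_j$. Using $z^*\le\zeta^{(\ell)}$, we deduce

$$\sum_{j\in N}y_jz_j^*\le8\nu^4g.\tag{4.11}$$

To treat the other components, let $\bar z$ be the average of $\nu$ points that attain $Z_1(g),\ldots,Z_\nu(g)$. Then $\bar z\in\mathcal D$ and $\delta(\bar z)\le g$. An index outside $N$ is outside $R_\ell=R_{k+1}$, so it satisfies

$$z_j^*\le Z_j(g)/(2\nu)\le\tfrac12\bar z_j .$$

This remark and expressions (4.2) and (4.11) imply

$$\gamma(y)\le8\nu^4g+\tfrac12y^T\bar z\le8\nu^4g+\tfrac12\{\gamma(y)+g\}.$$

Thus $\gamma(\hat y)\le\gamma(y)\le17\nu^4g_{k+1}$.

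We define "quiet for $\mathcal D$" symmetrically. It fails on at most $\nu(\nu+2)$ iterations, and it implies $\delta(\hat z)\le17\nu^4g_{k+1}$. An iteration that is quiet for both sets would give $\hat y^T\hat z\le34\nu^4g_{k+1}$, which contradicts inequality (4.10). Therefore at most $2\nu(\nu+2)$ iterations end with a positive gap.

Every iteration makes polynomially many calls of strongly polynomial procedures. It remains to consider the lengths of rational numbers. All the quantities of an iteration are derived from the original data and from current or earlier vertices, through a chain of such procedures whose length is bounded by an absolute constant. The length of a vertex is polynomial in that of the data, independently of $k$. Hence lengths do not accumulate from one iteration to the next. □

Lemma 3 and Theorem 7 give our main result.

**Theorem 8** There is a deterministic, strongly polynomial algorithm that, given a weak Haar matrix $A$ and any $c$, $l$ and $u$, finds a solution of problem (1.1) or establishes that the problem is infeasible or unbounded. □

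We note three consequences. Firstly, let $M$ be *totally nonnegative*, which means that its minors of all orders are nonnegative. Then the problem

$$\text{minimize } c^Tx\quad\text{subject to}\quad l\le Mx\le u,\quad l'\le x\le u',\tag{4.12}$$

can be solved in strongly polynomial time. Indeed, we append to $M$ the rows $(-1)^{r-1}e_{m+1-r}^T$, $r=1,\ldots,m$, where $e_j$ is a coordinate vector. Laplace expansion along the new rows shows that every maximal minor is either one or a minor of $M$. So the extended matrix is a weak Haar matrix.

Secondly, if $A$ is a weak Haar matrix, we can minimize any linear function of $s$ subject to $A^Ts=c$ and any bounds on the components of $s$. After a particular solution of the equations is subtracted, (F2) puts this calculation in the form of Theorem 8. It includes the discrete moment problem with arbitrary costs.

Thirdly, we can minimize $\|f-Ax\|_1$. We maximize $f^Ts$ subject to $A^Ts=0$ and $\|s\|_\infty\le1$. The best fits are then the vectors $x$ such that $f_i-a_i^Tx$ is nonnegative where $s_i=1$, nonpositive where $s_i=-1$, and zero elsewhere. Lemma 4(a) finds one.

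## 5. An example that is hard for path-following methods

We now show that Theorem 8 cannot be obtained by following the central path. We adopt the strategy of Allamigeon, Benchimol, Gaubert and Joswig (2018), which is to make one variable depend on the gap like a staircase on a logarithmic scale. The new point is to do so with a weak Haar matrix. Our building block is a set of tangents to a conic, as in Powell's example, and we join many blocks in a tree.

Let $H\ge1$ and $t\ge2$ be integers, let $K=2^H$, and let $p_h=K^{H-h}$ for $h=0,\ldots,H$. We take a complete binary tree whose leaves have height $0$ and whose root has height $H$. The root and all left children are called *even*, and right children are called *odd*.

There is a variable $x_v\ge0$ for each node $v$. Even leaves have the upper bound $t^{2p_0}$, and odd leaves have the upper bound $t^{p_0}$. If $v$ has height $h\ge1$, left child $v'$ and right child $v''$, we impose

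$$t^{-ip_h}x_{v'}+t^{(i-K)p_h}x_{v''}-x_v\ge0\tag{5.1}$$

for every $i\in\{0,1,\ldots,K\}$ that has the parity of $v$. We minimize the sum of the variables of the even leaves.

The optimal value is zero, and the feasible region is bounded and has an interior. The matrix has one row for each variable and one for each inequality (5.1), so

$$n\le(2K-1)+(K-1)(\tfrac12K+1)\le2^{2H+1}.\tag{5.2}$$

**Lemma 9** This matrix becomes a weak Haar matrix when its rows are suitably ordered and the signs of some rows and columns are reversed.

**Proof** For a fixed $v$, the left hand sides (5.1) are values of the function

$$\psi(\tau)=\tau x_{v'}-x_v+t^{-Kp_h}x_{v''}/\tau$$

at points $0<\tau_1<\cdots<\tau_r$. Consider the sequence

$$x_{v''},\ \psi(\tau_1),\ \ldots,\ \psi(\tau_r),\ x_{v'},\ x_v.\tag{5.3}$$

By Descartes' rule of signs, the terms before the last one have no more sign changes than $(x_{v''},-x_v,x_{v'})$. If they have two, then $x_v$ has the sign of $x_{v'}$. Hence the whole sequence has at most two sign changes, and (F1) applies to the block (5.3) in its three variables.

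We start with the block of the root and attach the others one at a time, parents before children. Suppose that the current matrix has $m$ columns and is a weak Haar matrix, and that the block of $v$ is next. They share only the variable $x_v$, and each has a row $\pm x_v$.

Moving a first row to the end and multiplying it by $(-1)^{m-1}$ preserves the signs of the maximal minors. So we may assume that the shared row is last in the current matrix, and similarly that it is first in the block. We negate the block if necessary to make these two rows equal, and we join the two lists at this row.

If $x_v\ne0$, the joined sequence has at most $(m-1)+2$ sign changes. The same is true if $x_v=0$, because a small perturbation of the variables cannot reduce the number of sign changes. The new matrix has rank $m+2$, so (F1) completes the induction. □

Let $\Phi(g)$ be the greatest feasible value of the root variable when the objective function is at most $g$. Let $\omega_h(s)$ be the distance from $s$ to the nearest even multiple of $p_h$.

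**Lemma 10** For $0\le s\le p_0$, we have

$$K^{-1}\,t^{\,s+\omega_H(s)}\le\Phi(t^{2s})\le K\,t^{\,s+\omega_H(s)}.\tag{5.4}$$

**Proof** For a node of height $h$, we put $\phi_v=s+\omega_h(s)$ if $v$ is even and $\phi_v=s+p_h-\omega_h(s)$ if $v$ is odd. Thus $\phi_v-s$ is the distance from $s$ to the multiples of $p_h$ that have the parity of $v$. Even leaves have $\phi_v=2s$ and odd leaves have $\phi_v=p_0$.

Let $h\ge1$ and $w=\omega_{h-1}(s)$. Since $p_{h-1}=Kp_h$, we have

$$\max\{\phi_{v'}-ip_h,\ \phi_{v''}+(i-K)p_h\}=s+|w-ip_h|.\tag{5.5}$$

Now $w$ is in $[0,Kp_h]$, and it is congruent to $s$ or $-s$ modulo $2p_h$. Therefore the least value of expression (5.5), over the integers $i$ that occur in the constraints (5.1), is $\phi_v$.

It follows that the values $x_v=t^{\phi_v}/K$ are feasible. Their objective value is $\frac12t^{2s}$, which gives the lower bound. Conversely, if the objective function is at most $t^{2s}$, then $x_v\le t^{\phi_v}$ at every leaf. Expressions (5.1) and (5.5) then give $x_v\le2^ht^{\phi_v}$ at height $h$, which provides the upper bound. □

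We return to the slacks and multipliers (4.1). For $\theta>0$, a wide neighbourhood of the central path is defined by

$$y\in\mathcal P,\qquad z\in\mathcal D,\qquad y_jz_j\ge\theta\,y^Tz,\quad j=1,\ldots,\nu.\tag{5.6}$$

The central path itself is the case $\theta=1/\nu$, and we allow $\theta$ to be arbitrarily small.

**Theorem 11** Let $H\ge1$ and $\theta>0$, and let $t^2>4K^2/\theta$. In the above problem, every polygonal path that stays in the set (5.6), begins with a gap of at least $t^{2p_0}$, and ends with a gap of at most one, has more than $2^{H^2-1}$ segments. By inequality (5.2), this number is $n^{\Omega(\log n)}$.

**Proof** Let $y_1$ be the root variable, regarded as the slack of its lower bound. Consider a point of the path whose gap is $g>0$. Equation (4.2) gives $y_1\le\Phi(g)$. If $y'$ attains $\Phi(g)$, it also gives $\Phi(g)z_1\le y'^Tz\le2g$. Thus, as in Allamigeon *et al* (2025), condition (5.6) implies

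$$\tfrac12\theta\,\Phi(g)\le y_1\le\Phi(g).\tag{5.7}$$

By equation (4.2), the gap is affine on each segment. Suppose that one segment attains both the gaps $t^{4i}$ and $t^{4i+4}$, where $i$ is an integer with $0\le i<p_0/2$. On that segment $y_1$ is an affine function $L(g)$ of the gap. Linear interpolation and the upper bounds in (5.4) and (5.7) give

$$L(t^{4i+2})\le L(t^{4i})+t^{-2}L(t^{4i+4})\le2Kt^{2i}.$$

The lower bounds give $L(t^{4i+2})\ge\theta\,t^{2i+2}/(2K)$, which contradicts the choice of $t$.

Hence each segment attains at most one of the gaps $t^{4i}$, $i=0,1,\ldots,p_0/2$. The path attains all of them, and $p_0=2^{H^2}$. □

## 6. Discussion

Theorems 8 and 11 give one precise sense in which Powell's preference for explicit constraints is justified. For the class of matrices that underlies his examples, the exact solution can be found with work that is polynomial in the dimensions alone, while paths that stay near the central path can need superpolynomially many segments. The advantage comes from the order of the constraints, which a logarithmic barrier function ignores. The sweep uses this order to make every reference index move in one direction. Karmarkar's algorithm still has a part, in Lemma 6, where it is applied only to numbers of $O(\log n)$ digits.

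Theorem 7 may be useful for other classes of matrices. It shows that linear tests for two complementary subspaces are sufficient for strongly polynomial optimization, however complicated the central path may be.

The results have some limits. The order of the rows must be given, as it is in approximation problems. The number of constraints must be finite, so we do not solve Powell's semi-infinite example itself. Theorem 11 does not cover methods whose iterates may leave the set (5.6), and we make no claim about the efficiency of the classical exchange rules. The sweep is simple enough for practical use, but the polynomial in Theorem 8 has a high degree, which we have not tried to reduce. It would be interesting to know whether general objective functions can be treated by polynomially many exchanges alone.

## References

X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig (2018), "Log-barrier interior point methods are not strongly polynomial", *SIAM Journal on Applied Algebra and Geometry*, Vol. 2, pp. 140–178.

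X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh (2025), "Interior point methods are not worse than simplex", *SIAM Journal on Computing*; arXiv:2206.08810.

D. Dadush, S. Huiberts, B. Natura and L.A. Végh (2024), "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix", *Mathematical Programming*, Vol. 204, pp. 135–206.

D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh (2024), "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column", *Proceedings of the 56th ACM Symposium on Theory of Computing*.

D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh (2026), "Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time", arXiv:2610.26073.

J. Edmonds (1967), "Systems of distinct representatives and linear algebra", *Journal of Research of the National Bureau of Standards*, Vol. 71B, pp. 241–245.

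F.R. Gantmacher and M.G. Krein (2002), *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition, AMS Chelsea (Providence).

G. Kalai (1992), "A subexponential randomized simplex algorithm", *Proceedings of the 24th ACM Symposium on Theory of Computing*, pp. 475–482.

S. Karlin (1963), "Representation theorems for positive functions", *Journal of Mathematics and Mechanics*, Vol. 12, pp. 599–617.

S. Karlin (1968), *Total Positivity*, Stanford University Press (Stanford).

N. Karmarkar (1984), "A new polynomial-time algorithm for linear programming", *Combinatorica*, Vol. 4, pp. 373–395.

S.N. Karp (2017), "Sign variation, the Grassmannian, and total positivity", *Journal of Combinatorial Theory, Series A*, Vol. 145, pp. 308–339.

J. Matoušek, M. Sharir and E. Welzl (1996), "A subexponential bound for linear programming", *Algorithmica*, Vol. 16, pp. 498–516.

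N. Megiddo (1979), "Combinatorial optimization with rational objective functions", *Mathematics of Operations Research*, Vol. 4, pp. 414–424.

N. Megiddo (1984), "Linear programming in linear time when the dimension is fixed", *Journal of the ACM*, Vol. 31, pp. 114–127.

J. O'Rourke (1981), "An on-line algorithm for fitting straight lines between data ranges", *Communications of the ACM*, Vol. 24, pp. 574–578.

M.J.D. Powell (1989), "Karmarkar's algorithm: a view from nonlinear programming", Report No. 53, November 1989.

A. Prékopa (1990), "Totally positive linear programming problems", in *Functional Analysis, Optimization, and Mathematical Economics*, ed. L.J. Leifman, Oxford University Press (New York), pp. 197–207.

E. Stiefel (1960), "Note on Jordan elimination, linear programming and Tchebycheff approximation", *Numerische Mathematik*, Vol. 2, pp. 1–17.

É. Tardos (1986), "A strongly polynomial algorithm to solve combinatorial linear programs", *Operations Research*, Vol. 34, pp. 250–256.

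S.A. Vavasis and Y. Ye (1996), "A primal-dual interior point method whose running time depends only on the constraint matrix", *Mathematical Programming*, Vol. 74, pp. 79–120.
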